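# A dichotomy for the variance of the reparameterization trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reparameterization (RP) gradient is known to have smaller variance than the score function gradient when the log-joint density is quadratic, and this can fail for other models. We determine the classes of models for which a guarantee is possible. If a class is closed under adding log-densities and under shifting and rescaling parameters, exactly one of two things happens. Either its one-parameter members are universal approximators, and RP can lose by any factor in every coordinate, or a derivative of some fixed order $m$ has constant sign in each parameter. In the second case, RP beats the score function method with its best baseline in all but $O(\kappa)$ coordinates, where $\kappa$ is the kurtosis of the log-joint density under the approximation. This holds in every dimension and for every mean-field Gaussian approximation. More precisely, the $n$-th largest variance ratio is $O((\kappa/n)^{1/(3m-3)})$. The bound covers every model with log-concave full conditionals, including multimodal ones, and for these models the exponent $1/3$ is optimal. We also treat Gamma factors and Gaussians with full covariance.

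## 1 INTRODUCTION

**Background.** Variational inference fits a tractable density $q$ to a posterior by stochastic gradient ascent. The standard unbiased gradient estimators are the score function method (Williams, 1992) and the reparameterization (RP) trick (Kingma and Welling, 2014; Rezende et al., 2014). The second is usually far less noisy.

Xu et al. (2019) proved that RP has the smaller marginal variances when $q$ is a mean-field Gaussian and the log-joint density $h$ is quadratic. They also noted, using an oscillating example of Gal (2016), that some assumption on $h$ is unavoidable. This leaves open which assumptions work. The question matters most for nonconcave $h$, which arises in latent factor models, hierarchical models and neural networks.

**General Framework.** We give each component of the score function estimator its own optimal baseline. For each model parameter $\theta_i$, let $R_i$ be the largest ratio of RP variance to score function variance among the variational parameters of $\theta_i$. Sort these as $R_{(1)}\ge R_{(2)}\ge\cdots$.

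We say that $h$ has *order $m$* in $\theta_i$ if $\partial_i^m h$ has constant sign. Log-concave full conditionals give order 2, and polynomials have finite order. Let $\kappa$ be the kurtosis of $h(\theta)$ under $q$.

**Contribution.** We prove the following.

- If $h$ has order $m$ in each parameter and $q$ is a mean-field Gaussian, then for every $n$,
$$R_{(n)}\le C_m\,(\kappa/n)^{1/(3m-3)}. \tag{1}$$
The constant does not depend on the dimension, the data or $q$. In particular, RP wins in all but $O(\kappa)$ coordinates.
- Finite order is also necessary. In any other class of models with the natural closure properties, RP can lose in all coordinates at once, by an arbitrary factor, with $\kappa\le3$.
- For log-concave full conditionals, the exponent $1/3$ cannot be improved.
- For the mean of a Gaussian with arbitrary covariance in dimension $k$, RP wins if $h$ has order $m$ along all lines and $k\ge C(m+\log\kappa)$. For polynomials, the critical degree is asymptotically $k/3$.

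## 2 STOCHASTIC GRADIENT VARIATIONAL INFERENCE

### 2.1 The variational lower bound

Let $h(\theta)$ be the logarithm of the joint density of the data and the parameter $\theta\in\mathbb R^k$. The variational parameters $\lambda$ are chosen to maximize
$$\mathcal L(\lambda)=\mathbb E_q[h(\theta)]-\mathbb E_q[\log q(\theta;\lambda)].$$
As in Xu et al. (2019), the entropy term is differentiated exactly, so only $\nabla_\lambda\mathbb E_q[h]$ is estimated.

### 2.2 Stochastic gradient optimization

Each ascent step averages independent copies of an unbiased estimator. Averaging divides all variances by the same number, so it suffices to compare single draws. We write $\mathbb E$, $\mathbb V$ and $\|\cdot\|_p$ for the mean, variance and $L^p$ norm under $q$, and $\gamma$ for the standard normal law on $\mathbb R$.

## 3 FRAMEWORK

### 3.1 Structure of the variational approximation

Let $q(\theta;\lambda)=\prod_{i=1}^k q_i(\theta_i;\lambda_i)$, where each $q_i$ is a positive density on an open interval. Samples are generated as $\theta_i=T_i(z_i;\lambda_i)$, with $T_i$ invertible in the noise $z_i$.

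Each scalar component of $\lambda_i$ has a *score* $s(\theta_i)$ and a *velocity* $v(\theta_i)$. These are the derivatives of $\log q_i$ and of $T_i$ with respect to that component. Rescaling the component does not change variance ratios, so we normalize its Fisher information to one.

**Assumption 1.** Each factor has at most $K$ variational parameters. Each of these satisfies $\mathbb Es=0$, $\mathbb Es^2=1$ and $\mathbb Es^4\le K$. The support of $q_i$ is covered by compact intervals $I_l$ whose concentric doubles $2I_l$ lie in the support, and
$$\sum_l w_l^{-2/3}|I_l|^{-2}\int_{I_l}v^2q_i\le K,\qquad w_l=|I_l|\inf_{2I_l}q_i. \tag{2}$$

Gaussian factors $\mathcal N(\mu_i,e^{2\phi_i})$ satisfy this with an absolute constant $K$. Gamma factors with the inverse distribution function reparameterization (Figurnov et al., 2018) satisfy it uniformly over shapes in a compact subset of $(0,\infty)$. Section A.6 checks both claims.

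### 3.2 Comparing gradient estimators

For a variational parameter of the $i$-th factor, the two estimators are
$$\Delta^{\rm RP}=v(\theta_i)\,\partial_ih(\theta),\qquad \Delta^{\rm score}_b=(h(\theta)-b)\,s(\theta_i).$$
Put $V^{\rm RP}=\mathbb V(\Delta^{\rm RP})$ and $V^{\rm score}=\inf_{b\in\mathbb R}\mathbb V(\Delta^{\rm score}_b)$. Then $R_i$ is the maximum of $V^{\rm RP}/V^{\rm score}$ over the components of $\lambda_i$, with $0/0=0$.

For nonconstant $h$ and $p\ge4$, define
$$\kappa_p=\left(\frac{\|h-\mathbb Eh\|_p}{\|h-\mathbb Eh\|_2}\right)^{2p/(p-2)}.$$
Thus $\kappa=\kappa_4$ is the kurtosis, and Hölder's inequality gives $1\le\kappa\le\kappa_p$.

### 3.3 Structure of the log-joint density

**Definition 1.** Let $m\ge2$ be even. A continuous function on an interval has *order $m$* if its $m$-th distributional derivative is a nonnegative measure or a nonpositive measure. A *section* of $h$ in $\theta_i$ is obtained by fixing all other parameters. We say that $h$ has order $m$ in $\theta_i$ if all these sections have order $m$ with a common sign.

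The definition allows kinks and places no condition on mixed derivatives.

To ask whether finite order is necessary, we need a notion of a class of models. Pooling independent data adds log-likelihoods, while covariates and offsets rescale and shift parameters. A structural assumption should survive these operations.

**Definition 2.** A *model class* $\mathcal H$ is a nonempty set of locally Lipschitz functions, each depending on finitely many of $\theta_1,\theta_2,\dots\in\mathbb R$, that is closed under

- addition;
- permutation of the parameters;
- replacing a parameter $\theta_i$ by $a\theta_i+c$, for any $a,c\in\mathbb R$.

Let $\mathcal H_1$ consist of the members that depend only on $\theta_1$. We require these and their derivatives to grow at most exponentially. The class is *universal* if $\{af+c:\ f\in\mathcal H_1,\ a>0,\ c\in\mathbb R\}$ is dense in $L^4(\gamma)$.

The quadratic functions form a model class that is not universal.

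### 3.4 Results

All proofs are in Appendix A.

**Theorem 1.** *Suppose that Assumption 1 holds and that $h$ has some order at most $m$ in each $\theta_i$ with $i\in J\subseteq\{1,\dots,k\}$. Sort the ratios $R_i$, $i\in J$, in decreasing order.*

*(i) Let $p\ge4$ and $\kappa_p<\infty$. There is $C=C(m,p,K)$ such that, for $C\kappa_p\le n\le|J|$,*
$$R_{(n)}\le C\left(\frac{\kappa_p}{n}\right)^{\alpha},\qquad \alpha=\frac{p-2}{2(p-1)(m-1)}. \tag{3}$$

*(ii) If $i\in J$ and $q_i$ is Gaussian, then $R_i\le C(m)$. This needs no bound on $\kappa$, and it remains true when the baseline may be any function of the parameters other than $\theta_i$.*

For a mean-field Gaussian, the two parts together give (3) for all $n\ge1$. Taking $p=4$ gives (1).

**Corollary 1.** *In the setting of Theorem 1(i), let $J=\{1,\dots,k\}$ and $k\ge C\kappa_p$. With the normalization of Assumption 1 and any constant baselines, the full gradient estimators satisfy*
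$$\operatorname{tr}\operatorname{Cov}(\Delta^{\rm RP})\le C(\kappa_p/k)^\alpha\operatorname{tr}\operatorname{Cov}(\Delta^{\rm score}).$$

The next theorem shows that Theorem 1 covers every model class for which a uniform comparison exists.

**Theorem 2.** *Every model class $\mathcal H$ satisfies exactly one of the following.*

*(A) There is an $m$ such that every $h\in\mathcal H$ has order $m$ in every parameter. In this case (1) holds for every mean-field Gaussian $q$ and every nonconstant $h\in\mathcal H$ with finite kurtosis.*

*(B) $\mathcal H$ is universal. In this case, for every $k$, every mean-field Gaussian $q$ on $\mathbb R^k$ and every $R<\infty$, some $h\in\mathcal H$ has $\kappa\le3$ and $V^{\rm RP}>R\,V^{\rm score}$ for all $2k$ variational parameters.*

For Gaussian $q$ and bounded $\kappa_p$, Theorem 1 gives $k^{-1}\sum_iR_i=O(k^{-\alpha})$. We have the following lower bounds.

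**Theorem 3.** *Fix $p\ge4$ and an even $m\ge2$. There are $c,C>0$ such that the following hold for all large $k$, with $q=\mathcal N(0,I_k)$.*

*(i) Some $h$ with log-concave full conditionals has $\kappa_p\le C$ and*
$$\frac1k\sum_iR_i\ge \frac{c\,k^{-(p-2)/(2p-2)}}{\log k}.$$

*(ii) Some $h$ of order $m$ in every parameter has $\kappa_p\le C$ and $k^{-1}\sum_iR_i\ge c\,k^{-1/(2m-2)}$.*

*In both cases $e^h$ is integrable.*

So $\alpha$ is optimal for $m=2$ and every $p$. Its limit as $p\to\infty$ is optimal for every $m$.

Finally, let $q=\mathcal N(\mu,LL^\top)$ with any invertible $L$, and put $g(z)=h(\mu+Lz)$ and $Z\sim\mathcal N(0,I_k)$. The two estimators of the whitened mean gradient $L^\top\nabla_\mu\mathbb E_q[h]$ have trace ratio
$$\mathcal R=\frac{\sum_i\mathbb V(\partial_ig(Z))}{\sum_i\inf_b\mathbb V((g(Z)-b)Z_i)}.$$

**Theorem 4.** *Let $h$ be continuous and nonconstant.*

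*(i) Suppose that the restrictions of $h$ to all lines have order $m$ with a common sign, and put $\ell=m+\log\kappa$. There is an absolute constant $C$ such that $\mathcal R\le C\sqrt{\ell/k}$ whenever $k\ge C\ell$.*

*(ii) If $h$ is a polynomial of degree less than $k/3$, then $\mathcal R<1$. For every $\varepsilon>0$ and all large $k$, some polynomial of degree at most $(1/3+\varepsilon)k$ has $\mathcal R>1$.*

### 3.5 Observations on results

The dichotomy turns a weak guarantee into a strong one. Suppose that the variance ratio for the mean is bounded over a model class in the single case $k=1$, $q=\mathcal N(0,1)$. Then (B) is excluded, so (1) holds in every dimension.

The exceptional coordinates in (1) cannot be removed. For $h(\theta)=-|\theta|$ and $q=\mathcal N(0,1)$, the mean component has $V^{\rm RP}=1$ and $V^{\rm score}=3-8/\pi<1$.

Some tail condition is also needed. For $P(t)=t^4-18t^2+39$ we have $\int P'^2d\gamma=672$ and $\int t^2P^2d\gamma=504$. The function $\prod_iP(\theta_i)$ has order 6 in each parameter, yet $R_i\ge4/3$ for every $i$ under $\mathcal N(0,I_k)$. Its kurtosis grows exponentially with $k$.

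Part (ii) of Theorem 1 includes the Rao-Blackwellized estimator of Ranganath et al. (2014), because deleting the terms of $h$ that do not involve $\theta_i$ is a choice of baseline.

### 3.6 Insights on the reparameterization trick

In almost every coordinate, the score function estimator carries the entire variance of $h$. The RP estimator pays only for the sensitivity of $h$ to that coordinate. RP therefore wins unless $h$ is strongly sensitive to many coordinates at once.

Orthogonality implies that only a few of the independent parameters can noticeably change the conditional mean or conditional variance of $h$. For a general function this says nothing about sensitivity. For example, $\sin(10\sum_i\theta_i)$ is sensitive to every parameter, although no single parameter has much effect on its distribution.

Finite order rules this out. If $\theta_i$ hardly changes the conditional mean, then $\partial_i^mh$ is small on average. Since it has one sign, it is small in absolute value, and the sections are nearly polynomials. If $\theta_i$ also hardly changes the conditional variance, these polynomials stay bounded in mean square on a long interval. Their slopes must then be small. Lemma 2 makes this quantitative.

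Xu et al. (2019) suggested that their explanation for polynomials extends to other models by Stone–Weierstrass approximation. Theorem 4(ii) gives the range of degrees in which the polynomial comparison is valid. Theorem 2 shows that the ability to approximate all functions is exactly what destroys a uniform guarantee.

### 3.7 Related work

The closest work is Xu et al. (2019). Rezende et al. (2014) computed the variances for a univariate quadratic and discussed how score function noise grows with dimension. Gal (2016) and Cui et al. (2020) gave sufficient conditions for the pathwise estimator to have the smaller variance. Fan et al. (2015) and Domke (2019) bounded the RP variance using Lipschitz or smoothness constants, which does not by itself compare the two estimators. Suh et al. (2022) showed that steep objectives can favor the score function method. Our construction in case (B) uses the same effect. Mohamed et al. (2020) survey the area.

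Functions of order $m$ are the classical higher-order convex and concave functions; see Pinelis (2016) and its references. The classification step in Theorem 2 adapts to cones the smoothing and rescaling argument of Leshno et al. (1993) for linear spans. Our use of orthogonality goes back to Hoeffding (1948). It parallels the $\sqrt k$ bound on the total influence of a monotone Boolean function (O'Donnell, 2014).

The examples in Theorem 3 use the filter polynomials of Butterworth (1930) and a Poisson construction modeled on de Haan (1984). The length scale $k^{-1/4}$ in the proof of Theorem 4(i) is familiar from the bound of Ball (1993) on the Gaussian perimeter of convex sets.

## 4 EXAMPLES

### 4.1 Latent factor and hierarchical models

Log-concavity of the full conditionals is the condition used in Gibbs sampling by adaptive rejection (Gilks and Wild, 1992). With Gaussian priors, it holds whenever the log-likelihood is concave in predictors that are affine in each parameter separately. This covers matrix and tensor factorization, two-parameter item response models and deep linear networks, with Gaussian, logistic or softmax likelihoods.

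It also holds for centered hierarchical generalized linear models with concave log-likelihood and Gaussian priors on the log scales. Indeed, $-\tau-e^{-2\tau}(\theta_i-\theta_0)^2/2$ is concave in each of its three arguments.

These posteriors are generally not log-concave, and the factor models can have many modes. For all of them, $R_{(n)}\le C(\kappa/n)^{1/3}$ at every mean-field Gaussian iterate with finite kurtosis. Phase retrieval, with terms $-(y-(x^\top\theta)^2)^2$, has order 4 along all lines, so Theorems 1 and 4 both apply to it.

### 4.2 Robust regression and Bayesian neural networks

A nonconstant function $G$ on $\mathbb R$ with $G(t)=o(|t|)$ has no finite order. If it had order $m$, then $G^{(m-1)}$ would be monotone. So either $G$ would be a polynomial, or $|G(t)|$ would grow at least like $|t|^{m-1}$ in one direction.

Student-$t$ log-likelihoods grow logarithmically, so they generate a universal class. For every mean-field Gaussian $q$, there are therefore Student-$t$ regression datasets on which RP loses by any prescribed factor in every component. Adding a sufficiently diffuse Gaussian prior preserves this.

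The Gaussian log-likelihood of a tanh network is bounded in each hidden weight. Any model class containing such a nonconstant section is universal. Hence no guarantee over a model class can account for the neural network experiment of Xu et al. (2019). Theorem 1 still applies to the output layer of any network with a Gaussian or softmax likelihood and a Gaussian prior, by taking $J$ to be the set of output weights.

## 5 CONCLUSION AND FUTURE RESEARCH

A model class admits a uniform variance guarantee for the RP trick precisely when it has finite order. In that case, the number of coordinates in which RP can lose is controlled by the kurtosis of the log-joint density, whatever the dimension.

We have not optimized the constants. The exact exponent for $m\ge4$ and finite $p$ remains open, as does the need for the logarithm in Theorem 3(i). Case (B) concerns the worst dataset. Explaining the behavior of universal classes on typical data will require assumptions on those data or on the optimization path.

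## A PROOFS

Put $d=m-1$ and $\beta=(p-2)/(2p-2)$, so that $\alpha=\beta/d$ and $1/3\le\beta<1/2$. Unless stated otherwise, constants depend only on $m$, $p$ and $K$, and they may change from line to line.

### A.1 Two lemmas on functions of finite order

Fix a smooth $\psi\ge0$ with compact support in $(-2,2)$ and $\psi=1$ on $[-1,1]$. For a function $G$ on $[-2,2]$, write
$$A=\Big|\int G\psi^{(m)}\Big|,\qquad N=\|G\|_{L^2[-2,2]},\qquad \|G\|_*=\sup_{[-1,1]}|G|+\operatorname*{ess\,sup}_{[-1,1]}|G'|.$$
Let $P$ be the orthogonal projection of $G$ in $L^2[-1,1]$ onto the polynomials of degree at most $d$.

**Lemma 1.** *If $G$ has order $m$, then $\|G-P\|_*\le CA$ and $A+\|P\|_*+\|G\|_*\le CN$.*

*Proof.* The measure $\nu=G^{(m)}$ has one sign, so $|\nu|([-1,1])\le|\int\psi\,d\nu|=A$. The function
$$U(t)=\int_{[-1,1]}\frac{(t-u)_+^d}{d!}\,d\nu(u)$$
is Lipschitz on $[-1,1]$, with $\|U\|_*\le CA$. On that interval $G-U$ is a polynomial of degree at most $d$. Hence $G-P$ equals $U$ minus its projection.

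All norms on polynomials of degree at most $d$ are equivalent. This gives $\|G-P\|_*\le CA$ and $\|P\|_*\le CN$. Finally, $A\le CN$ by Cauchy–Schwarz. ∎

**Lemma 2.** *Let $G$ be a random function of order $m$ on $[-2,2]$, with a nonrandom sign. Suppose that*
$$\|\mathbb EG\|_{L^2[-2,2]}\le a,\qquad \|\mathbb EG^2-1\|_{L^2[-2,2]}\le c,\qquad \mathbb E\int_{-2}^2|G|^p\le M<\infty.$$
*Put $x=c+a^{2\beta}M^{1/(p-1)}$. Then*
$$\mathbb E\operatorname*{ess\,sup}_{[-1,1]}G'^2\le C(x^{1/d}+x).$$

*Proof.* Because the sign is nonrandom, $\mathbb EA=|\int(\mathbb EG)\psi^{(m)}|\le Ca$. Also $\mathbb EN^p\le CM$. Note that $1-2\beta=1/(p-1)$ and $(2-2\beta)/(1-2\beta)=p$. Using $A\le CN$ and Hölder's inequality,
$$\mathbb E[AN]\le C\,\mathbb E[A^{2\beta}N^{2-2\beta}]\le C(\mathbb EA)^{2\beta}(\mathbb EN^p)^{1/(p-1)}\le Cx. \tag{4}$$

The function $Q(t)=\mathbb EP(t)^2$ is a polynomial of degree at most $2d$. Lemma 1 gives $|P^2-G^2|\le CAN$ on $[-1,1]$, so $\|Q-1\|_{L^2[-1,1]}\le Cx$. Therefore every coefficient of $Q-1$ is at most $Cx$ in absolute value.

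We may assume $x>0$, by increasing $c$ and taking a limit. Put $B=\max(1,x^{-1/(2d)})$. Then $Q\le C(1+x)$ on $[-B,B]$. Equivalence of norms, applied to $t\mapsto P(Bt)$, gives
$$\mathbb E\sup_{[-1,1]}P'^2\le CB^{-3}\int_{-B}^BQ\le CB^{-2}(1+x)\le C(x^{1/d}+x).$$
By Lemma 1 and (4), $\mathbb E\|G-P\|_*^2\le C\,\mathbb EA^2\le Cx$. This completes the proof. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**Part (i).** The ratios are unchanged if we standardize $h$ so that $\mathbb Eh=0$ and $\mathbb Eh^2=1$. Put
$$a_i=\|\mathbb E[h\mid\theta_i]\|_2,\qquad c_i=\|\mathbb E[h^2\mid\theta_i]-1\|_2,\qquad y_i=c_i^2+\kappa_pa_i^2.$$
The spaces of centered functions of the individual $\theta_i$ are mutually orthogonal. Bessel's inequality gives $\sum a_i^2\le1$ and $\sum c_i^2\le\kappa-1$. Hence
$$\sum_iy_i\le2\kappa_p. \tag{5}$$

*The score function estimator.* Conditioning on $\theta_i$ and applying Cauchy–Schwarz gives
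$$\mathbb E[h^2s^2]\ge1-\sqrt K c_i,\qquad |\mathbb E[hs^2]|\le\sqrt Ka_i,\qquad |\mathbb E[hs]|\le a_i.$$
Now $\mathbb V(\Delta_b^{\rm score})=\mathbb E[h^2s^2]-2b\,\mathbb E[hs^2]+b^2-(\mathbb E[hs])^2$. Minimizing over $b$,
$$V^{\rm score}\ge1-\sqrt Kc_i-(K+1)a_i^2. \tag{6}$$

*The RP estimator.* Fix $i\in J$ and an interval $I_l$ from Assumption 1. Identify $2I_l$ affinely with $[-2,2]$. Let $G$ be the resulting section of $h$, which is random through the other parameters. For a nonnegative function $f$ of $\theta_i$, this identification gives
$$\int_{-2}^2f\le(2/w_l)\,\mathbb Ef(\theta_i).$$
By independence, Lemma 2 therefore applies with
$$a=(2/w_l)^{1/2}a_i,\qquad c=(2/w_l)^{1/2}c_i,\qquad M=(2/w_l)\,\mathbb E|h|^p.$$

We have $w_l\le1$, $\beta+1/(p-1)\le2/3$ and $(\mathbb E|h|^p)^{1/(p-1)}=\kappa_p^\beta$. So the quantity $x$ of Lemma 2 is at most $(2/w_l)^{2/3}x_i$, where $x_i=y_i^{1/2}+y_i^\beta$. Returning to the original scale,
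$$\mathbb E\operatorname*{ess\,sup}_{\theta_i\in I_l}(\partial_ih)^2\le C|I_l|^{-2}w_l^{-2/3}(x_i^{1/d}+x_i).$$
This also holds if the order in $\theta_i$ is less than $m$, because $x^{1/d'}\le x^{1/d}+x$ for $1\le d'\le d$. Multiply by $\int_{I_l}v^2q_i$, sum over $l$ and use (2). This gives
$$V^{\rm RP}\le\mathbb E[v^2(\partial_ih)^2]\le C(x_i^{1/d}+x_i). \tag{7}$$

*Comparison.* By (6) and (7), there is $y_0=y_0(K)\in(0,1]$ such that $y_i\le y_0$ implies $V^{\rm score}\ge1/2$ and $R_i\le Cy_i^{\beta/d}$. By (5), fewer than $n$ indices have $y_i>2\kappa_p/n$. This proves (3) for $n\ge2\kappa_p/y_0$.

**Corollary 1.** If $k\ge4\kappa_p/y_0$, at least half of the indices have $y_i\le y_0$. The score function trace is then at least $k/4$. By (5), (7) and Jensen's inequality, the RP trace is at most $Ck(\kappa_p/k)^{\beta/d}$.

**Part (ii).** Standardize $\theta_i$ to a standard normal variable $t$. Up to a common factor, $(v,s)$ is $(1,t)$ or $(t,t^2-1)$. We claim that every $G$ of order $m$ on $\mathbb R$ satisfies, for every $u\in\mathbb R$,
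$$\int v^2G'^2d\gamma\le C\int(Gs-u)^2d\gamma. \tag{8}$$
We may assume that $S^2=\int G^2s^2d\gamma$ is finite. Put $B=\sup_{[-2,2]}|G|$.

Rescaling Lemma 1 gives $B^2\le C\int_{-4}^4G^2$. Separating the $\eta$-neighborhoods of the zeros of $s$, we get $\int_{-4}^4G^2\le4\eta B^2+C_\eta S^2$. A small fixed $\eta$ yields $B\le CS$.

Let $\delta(t)=1/(1+|t|)$. Rescaling Lemma 1 again gives, for almost every $t$,
$$G'(t)^2\le C\delta(t)^{-3}\int_{t-\delta(t)}^{t+\delta(t)}G^2.$$
On the interval of integration, both $\delta$ and the normal density vary by bounded factors. Also $\deg s=\deg v+1$. By Fubini's theorem,
$$\int v^2G'^2d\gamma\le C\int G^2(1+|t|)^{2\deg s}d\gamma\le C(B^2+S^2)\le CS^2.$$

If $|u|\le S/2$, then $\|Gs-u\|_{L^2(\gamma)}\ge S/2$. Otherwise, use $B\le CS$ to find a fixed neighborhood of a zero of $s$ on which $|Gs|\le S/4$. There $|Gs-u|\ge S/4$. In both cases $S^2\le C\int(Gs-u)^2d\gamma$, which proves (8).

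Apply (8) to each section of $h-b$, with $u$ equal to the mean of the score function estimator, and integrate over the other parameters. Subtracting a baseline that does not depend on $\theta_i$ leaves the order and the derivative of each section unchanged. ∎

### A.3 Proof of Theorem 2

**A class that is not universal has finite order.** Let $\mathcal C$ be the closure in $L^4(\gamma)$ of the set in Definition 2. Since $\mathcal H_1$ is closed under addition, that set is closed under positive rational combinations. So $\mathcal C$ is a closed convex cone containing all constants.

Suppose $\mathcal C\ne L^4(\gamma)$. By the Hahn–Banach theorem, there is a nonzero $u\in L^{4/3}(\gamma)$ with $\int fu\,d\gamma\ge0$ for all $f\in\mathcal C$. In particular $\int u\,d\gamma=0$. Polynomials are dense in $L^4(\gamma)$, so there is a least $j\ge1$ with $u_j=\int t^ju\,d\gamma\ne0$.

Let $f\in\mathcal H_1$, and let $\tilde f$ be its convolution with a smooth, compactly supported probability density. By the closure properties and Fubini's theorem, $\int\tilde f(c+at)u(t)\,d\gamma(t)\ge0$ for all $a,c$. All derivatives of $\tilde f$ grow at most exponentially. Taylor's theorem therefore gives, as $a\to0$,
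$$0\le\frac{a^j}{j!}u_j\tilde f^{(j)}(c)+O(|a|^{j+1}).$$

If $j$ is even, then $u_j\tilde f^{(j)}\ge0$. If $j$ is odd, using both signs of $a$ gives $\tilde f^{(j)}=0$. Now remove the smoothing. All members of $\mathcal H_1$ have order $m$ with a common sign, where $m$ is the even one of $j$ and $j+1$. Every section of a member of $\mathcal H$ belongs to $\mathcal H_1$, since taking $a=0$ fixes a parameter. Thus (A) holds, and Theorem 1 gives (1).

**A universal class has unbounded ratios.** Let $t_0>0$ be the median of $|t|$ under $\gamma$, and let $f(t)=\operatorname{sign}(|t|-t_0)$. Choose $f_n\to f$ in $L^4(\gamma)$ from the set in Definition 2, and put
$$h_n(\theta)=\sum_{i=1}^kf_n\big(e^{-\phi_i}(\theta_i-\mu_i)\big).$$
Up to a positive factor and an additive constant, $h_n$ belongs to $\mathcal H$. Neither affects the ratios or the kurtosis.

The kurtosis of $f_n$ tends to 1. The kurtosis of $h_n$ is $3+(\kappa(f_n)-3)/k$, which is eventually at most 3. The score function variances stay bounded, because $h_n$ is bounded in $L^4$.

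For either Gaussian pair $(v,s)$, the mean $\int vf_n'd\gamma=\int sf_nd\gamma$ is bounded. Suppose that the RP variance were bounded along a subsequence. Since $v(t_0)\neq0$, that subsequence would be bounded in the Sobolev space $H^1$ on an interval around $t_0$. Its limit $f$ would then agree almost everywhere with a continuous function there, which is false.

So all $2k$ RP variances tend to infinity, and (B) follows. By Theorem 1(ii), this cannot happen in case (A). ∎

### A.4 Proof of Theorem 3

We work in dimension $k+1$. Let $F$ be a nonconstant, locally Lipschitz function on $\mathbb R^k$ such that $F$ and $\nabla F$ have polynomial growth. Let $N\ge\|F-c_0\|_p$ for some constant $c_0$, and put
$$h=F/N+\theta_{k+1},\qquad X=\frac1k\sum_{i\le k}\mathbb E(\partial_iF)^2.$$
Then $\mathbb Vh\ge1$ and $\|h-\mathbb Eh\|_p\le C$. Hence $\kappa_p\le C$, and every $V^{\rm score}$ is at most $C$. Integration by parts and Bessel's inequality give $\sum_i(\mathbb E\partial_iF)^2\le N^2$. Considering only the mean components,
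$$\frac1{k+1}\sum_iR_i\ge c\,\frac X{N^2}-\frac Ck. \tag{9}$$

In both constructions below, subtracting $\eta\sum_i\cosh\theta_i$ from $h$ makes $e^h$ integrable and preserves the order. For small $\eta>0$ it also preserves these estimates, up to constants.

**Part (i).** Put
$$\rho=k^{-p/(2p-2)},\qquad T=C_0\sqrt{\log k},\qquad \varepsilon=1/(4T),\qquad \Omega=[-2T,2T]^k,$$
where $C_0$ is a large constant. For $\xi\in\{\pm1\}^k$, let $W_\xi(z)=\prod_i(1+\varepsilon\xi_iz_i)$. On $\Omega$ we have $0<W_\xi\le(3/2)^k$, and the average of $W_\xi$ over $\xi$ is 1.

Take a Poisson process of points $(u,\xi)$ in $(2^{-k},\infty)\times\{\pm1\}^k$, with intensity $\rho u^{-2}du$ times the uniform law. Write $\mathbf E$ for expectation over this process. It has finitely many points, and
$$F_0(z)=\sum_{(u,\xi)}\min\{1,uW_\xi(z)\}$$
is concave in each coordinate.

*Moments.* For $z\in\Omega$, Campbell's formula gives
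$$\mathbf EF_0(z)=\rho\operatorname{avg}_\xi\big[W_\xi(1+k\log2-\log W_\xi)\big]=\rho(1+k\log2)-\rho\sum_i\chi(\varepsilon z_i), \tag{10}$$
where $\chi(x)=\frac12\sum_\pm(1\pm x)\log(1\pm x)\in[0,x^2]$. Every cumulant of $F_0(z)$ of order at least two is nonnegative and at most
$$\rho\operatorname{avg}_\xi\int_0^\infty\min\{1,uW_\xi\}^2u^{-2}du=2\rho.$$
So $Y(z)=F_0(z)-\mathbf EF_0(z)$ satisfies $\mathbf E|Y(z)|^p\le C\rho$ and $\mathbf Ee^{\pm Y(z)}\le e^2$.

*Derivatives.* For $k\ge3$ we have $2^{-k}\le1/(2W_\xi)$ on $\Omega$. The variance formula for Poisson sums then gives
$$\mathbf E(\partial_iF_0(z))^2\ge\rho\operatorname{avg}_\xi\big[(\partial_iW_\xi)^2(W_\xi^{-1}-2^{-k})\big]\ge\tfrac29\rho\varepsilon^2. \tag{11}$$

*Modification outside a box.* Let $H=\sup_\Omega F_0$. On $\Omega$ each summand of $F_0$ is 1-Lipschitz for the $\ell^1$ norm, and the number of summands has $L^p$ norm at most $C2^k$. Take a $2^{-k}$-net of $\Omega$ in the $\ell^1$ norm, with at most $e^{Ck^2}$ points. A union bound using the exponential moments of $Y$ on this net gives $\mathbf EH^p\le Ck^{2p}$.

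Since $0\le F_0\le H$ on $\Omega$, concavity bounds the partial slopes of $F_0$ on $[-T,T]^k$ by $H/T\le H$. Let $\bar z$ be $z$ with each coordinate clipped to $[-T,T]$. Then
$$F(z)=F_0(\bar z)-H\sum_i(|z_i|-T)_+$$
is concave in each coordinate on all of $\mathbb R^k$.

*Choice of a realization.* Let $Z\sim\mathcal N(0,I_k)$, $c_0=\mathbb E\,\mathbf EF_0(\bar Z)$ and $N=\|F-c_0\|_p$. At $z=\bar Z$, the sum in (10) has bounded independent terms. Hence
$$\mathbf EN^p\le C\Big(\rho+(\rho\sqrt k)^p+k^{3p}\,\mathbb E(|Z_1|-T)_+^p\Big)\le C\rho,$$
because $(\rho\sqrt k)^p=\rho$ and $C_0$ is large. So $\mathbf EN^2\le C\rho^{2/p}$.

The box $(-T,T)^k$ has Gaussian probability at least $1/2$, so (11) gives $\mathbf EX\ge\rho\varepsilon^2/9$. Some realization therefore has
$$X>c\,\varepsilon^2\rho^{1-2/p}N^2=c\,\varepsilon^2k^{-\beta}N^2.$$
Now apply (9).

**Part (ii).** Let $B(t)=\prod_\omega(1-t/\omega)$, where $\omega$ runs over the $d$ roots of $1+t^{2d}$ in the upper half-plane. For real $t$ we have $|B(t)|^2=1+t^{2d}$. Also $B'(0)=-\sum\bar\omega$ has positive imaginary part, so it is nonzero.

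Put $\varepsilon=k^{-1/(4d)}$ and $W(z)=\prod_iB(\varepsilon z_i)$. Since $\varepsilon^{2d}=k^{-1/2}$,
$$\mathbb E|B(\varepsilon Z_1)|^p=1+\tfrac p2k^{-1/2}\,\mathbb EZ_1^{2d}+O(1/k)=(\mathbb E|B(\varepsilon Z_1)|^2)^{p/2}(1+O(1/k)).$$
So $N=\|W\|_p$ satisfies $N\le C\|W\|_2$. Moreover, for large $k$,
$$\frac{\mathbb E|\partial_iW|^2}{\mathbb E|W|^2}=\varepsilon^2\,\frac{\mathbb E|B'(\varepsilon Z_1)|^2}{\mathbb E|B(\varepsilon Z_1)|^2}\ge c\,\varepsilon^2.$$
Thus one of $F=\operatorname{Re}W$ and $F=\operatorname{Im}W$ has $X/N^2\ge c\,k^{-1/(2d)}$. Both have degree at most $d$ in each coordinate, and hence order $m$. Apply (9). ∎

### A.5 Proof of Theorem 4

In this section the constants $C$ are absolute. Standardize $g$ so that $\mathbb Eg=0$ and $\mathbb Eg^2=1$. Let $\pi_n$ be the squared norm of its Hermite component of degree $n$, so that $\sum\pi_n=1$. We use the standard identity
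$$\mathbb E\|\nabla^jg\|^2=\sum_nn(n-1)\cdots(n-j+1)\,\pi_n, \tag{12}$$
where $\|\cdot\|$ is the Hilbert–Schmidt norm. Put $D=\mathbb E|\nabla g|^2=\sum n\pi_n$.

**The score function estimator.** For $f$ in the Gaussian Sobolev space, integration by parts gives
$$\mathbb Ef^2=\mathbb E[f^2Z_i^2]-2\,\mathbb E[fZ_i\partial_if]. \tag{13}$$
Given baselines $b_i$, put $S=\sum_i\mathbb E[(g-b_i)^2Z_i^2]$. If $D<\infty$, apply (13) to $g-b_i$, sum over $i$ and use Cauchy–Schwarz:
$$k\le S+2\sqrt{SD}\le2S+D. \tag{14}$$
The two estimators have the same mean $\mathbb E[gZ]$, whose squared norm is at most 1.

**Part (i).** By (14), it suffices to prove $D\le C\sqrt{k\ell}$ for $k\ge8\ell$. We may assume that $g$ is smooth with all derivatives in $L^2$. Indeed, Ornstein–Uhlenbeck smoothing preserves the hypothesis, converges in $L^4$, and gives $\sum n\pi_n$ in the limit.

Let $Y$ be an independent copy of $Z$, and put $G(t)=g(Z+tY)$. Let $\Lambda_t$ be the density of $\mathcal N(0,(1+t^2)I_k)$ relative to $\mathcal N(0,I_k)$. For $r\ge2$ and $rt^2\le1/2$, direct integration gives
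$$\mathbb E\Lambda_t^r=\big[(1+t^2)^{r-1}(1-(r-1)t^2)\big]^{-k/2}\le e^{kr^2t^4}.$$
By Hölder's inequality,
$$\mathbb EG(t)^2=\mathbb E[g^2\Lambda_t]\le\|g^2\|_{r/(r-1)}\|\Lambda_t\|_r\le\kappa^{1/r}e^{krt^4}.$$
Choose $r=2\ell/m$ and $T^2=m/\sqrt{2k\ell}$. Then $rT^2\le1/2$, and $\mathbb EG(t)^2\le e^{3m/2}$ for $|t|\le T$.

The function $G^{(d)}$ is monotone. The forward and backward $d$-th difference quotients of $G$ at 0, with step $T/d$, are weighted averages of $G^{(d)}$ over $[0,T]$ and $[-T,0]$. So $G^{(d)}(0)$ lies between them, and
$$\mathbb EG^{(d)}(0)^2\le4(2d/T)^{2d}e^{3m/2}\le(Cd^2/T^2)^d.$$

Given $Z$, the Hermite component of degree $d$ in $Y$ of $G^{(d)}(0)=\langle\nabla^dg(Z),Y^{\otimes d}\rangle$ has squared norm $d!\,\|\nabla^dg(Z)\|^2$. By (12) and Jensen's inequality,
$$\mathbb EG^{(d)}(0)^2\ge d!\sum_n(n-d)_+^d\pi_n\ge(d/e)^d(D-d)_+^d.$$
Taking $d$-th roots gives $D\le d+Cd/T^2\le C\sqrt{k\ell}$.

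**Part (ii).** If the degree is less than $k/3$, then $D<k/3$. The first inequality in (14) forces $S>k/3$, so $\mathcal R<1$.

For the converse, choose $a>1$ with $a^2/(1+2a)<1/3+\varepsilon$. Let $g_0$ be proportional to $e^{-a|z|^2/2}$, with $\mathbb Eg_0^2=1$. Then
$$\mathbb E|\nabla g_0|^2=\frac{ka^2}{1+2a}>\frac{k}{1+2a}=\mathbb E[g_0^2|Z|^2]. \tag{15}$$
Since $g_0$ is a product, its Hermite weights form the law of a sum of $k$ independent, identically distributed variables with mean $a^2/(1+2a)$.

Let $f$ be the part of $g_0$ of degree above $(1/3+\varepsilon)k$. The $L^1$ law of large numbers gives $\mathbb Ef^2=o(1)$ and $\mathbb E|\nabla f|^2=o(k)$. From (13),
$$\mathbb E[f^2|Z|^2]\le2k\,\mathbb Ef^2+4\,\mathbb E|\nabla f|^2=o(k).$$
For large $k$, the strict inequality in (15) therefore persists for the polynomial $g_0-f$. The two estimators have equal means, so this polynomial has $\mathcal R>1$. ∎

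### A.6 Gaussian and Gamma factors

Condition (2) is invariant under affine changes of $\theta_i$. For a standard Gaussian take $I_l=[l,l+1]$, $l\in\mathbb Z$. The $l$-th term of (2) is at most $Ce^{-l^2/6+C|l|}$, which is summable.

For a Gamma density $q_i$ with shape $a$ and unit scale, the scale parameter has $s=\theta-a$ and $v=\theta$ before normalization. The shape parameter has $s=\log\theta-\mathbb E\log\theta$ and
$$v(\theta)=-\frac1{q_i(\theta)}\int_0^\theta sq_i=\frac1{q_i(\theta)}\int_\theta^\infty sq_i.$$
Using the first form for $\theta\le1$ and the second for $\theta>1$ gives $|v|\le C\theta(1+|\log\theta|)$.

Cover $(0,\infty)$ by the intervals $[2^{-l},2^{1-l}]$ and $[l,l+1]$, $l\ge1$. The corresponding terms of (2) are at most $Cl^22^{-al/3}$ and $Cl^Ce^{-l/3}$. These bounds, the normalizing factors and the fourth moments of the scores are all uniform for $a$ in a compact subset of $(0,\infty)$. ∎
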